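# Spare Arms Make Light Work: Long-Term Effects in Multi-Arm Experiments from a Two-Arm Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

The Experiment Reservoir Surrogate (ERS) of Hartog et al. (2026) learns from past two-arm experiments how a short-term treatment effect predicts a long-term one. We ask what happens when the new experiment has $K$ arms. Can the other $K-2$ arms improve the prediction for a given pair, although no past experiment had a third arm? When arms are exchangeable, they can. An explicit correction, which uses no further long-term data, multiplies the gain of any fitted ERS over linear regression by a computable factor between $1$ and $K/2$. Under a symmetry condition, the two-arm reservoir identifies the minimax $K$-arm predictor. For Gaussian short-term effects, that predictor multiplies the gain from matching by at least $1+3(1-2/K)^2$. It follows that matching alone removes at most a quarter of the mean squared error of linear regression. Both constants are sharp. If long-term effects are also bounded, the minimax rate for learning the predictor from $n$ experiments is $n^{-\alpha_K}$ up to logarithms, where

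$$\alpha_K=\log\frac{\sqrt3K+2}{\sqrt3K-2}\Big/\log(2+\sqrt3).$$

This rate needs no smoothness assumption, and its exponent does not depend on the number of short-term outcomes.

## 1 Introduction

Online platforms run many short experiments and few long ones (Sigerson et al., 2026). The surrogate index of Athey et al. (2025) bridges the two horizons with unit-level data. A second approach regresses long-term on short-term average treatment effects (ATEs) across completed experiments (Daniels and Hughes, 1997; Bibaut et al., 2024; Tripuraneni et al., 2024). Hartog et al. (2026) make this regression nonlinear by fitting it only on experiments that match the target. They show that the resulting method, ERS, attains the irreducible error of a two-arm target when control means carry no extra information.

Nonlinearity has a side effect in an experiment with three arms. The true effect of A over C is the effect of A over B plus that of B over C. Linear predictions obey this identity, and matched predictions in general do not. This suggests that when matching helps, ERS has found a signal that it only partly uses. A large short-term gap between A and B may arise because A is unusual or because B is. A third arm helps to tell these cases apart, but a two-arm reservoir contains no example of how to use it.

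The closest existing remedy is to project the predictions onto those that add up. This is done in least-squares ranking (Jiang et al., 2011) and in forecast reconciliation, where it is known never to increase total squared error (Panagiotelis et al., 2021). Related consistency constraints appear in network meta-analysis of surrogates (Bujkiewicz et al., 2019) and in regression on pairwise differences (Wetzel et al., 2022). We show that projection can leave most of the available improvement unused. To our knowledge, neither the best multi-arm predictor obtainable from two-arm data nor its sample complexity has been studied.

Section 2 introduces the Spare Arm Surrogate (SpareS), which projects and then rescales. Section 3.1 gives its exact gain without parametric assumptions, and Section 3.2 identifies the optimal predictor. For Gaussian short-term ATEs, Section 3.3 computes the optimal gain and Section 3.4 establishes the minimax rate. Section 4 gives an example in which spare arms remove almost all of the error that is irreducible with two arms.

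## 2 Our Method: Spare Arm Surrogate

### 2.1 Setting

Arm $a$ of an experiment has a vector $X_a\in\mathbb R^d$ of short-term means and a long-term mean $Y_a$. The ATEs of arm $a$ over arm $b$ are $X_{ab}=X_a-X_b$ and $Y_{ab}=Y_a-Y_b$. In the notation of Hartog et al., $d=t_0$ and $(X_{12},Y_{12})=(\tau_{\rm short},\tau_T)$.

**Assumption A (exchangeable arms).** Each experiment has an unobserved context $\Theta$, given which $(X_a,Y_a)$, $a=1,2,\dots$, are i.i.d. Experiments are i.i.d., and $\mathbb E[|X_{12}|^2+Y_{12}^2]<\infty$.

The context can include the metric, the season and the type of feature, and it may change the relation between the two horizons arbitrarily. The assumption describes variants drawn from a common pool. A control that differs from the pool by a fixed shift is covered after centering the ATEs.

Some such link is necessary. If only the treatment-control contrasts were tied to the reservoir, they could be independent of one another, and spare arms would be useless.

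The reservoir contains $(X_{12},Y_{12})$ from $n$ experiments, and $F$ denotes the law of this pair. The target experiment has $K\ge2$ arms and reveals $\mathcal D=(X_{ab})_{a,b\le K}$. By exchangeability it suffices to predict $Y_{12}$. As in Hartog et al., we measure error conditionally on the reservoir:

$$\mathrm{MSE}(h)=\mathbb E[\{h(\mathcal D)-Y_{12}\}^2].$$

### 2.2 Spare Arm Surrogate

Let $f$ be a fitted ERS predictor, and let $\ell$ be the fitted linear regression without matching, called ERS-nm. Since $F$ is symmetric about the origin, replacing $f(x)$ by $\{f(x)-f(-x)\}/2$ cannot increase the MSE. We therefore take $f$ odd and $\ell$ without intercept.

> **Algorithm 1: Spare Arm Surrogate (SpareS)**
>
> **Input:** $f$, $\ell$, the target's short-term ATEs $\mathcal D$, and the law of the short-term ATEs among three arms.
>
> **Procedure:** Set $\varphi=f-\ell$, and compute
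> $$s_{12}=\frac1K\sum_{b=1}^K\{\varphi(X_{1b})-\varphi(X_{2b})\},$$
> $$\lambda=1-\frac{K-2}{3K}\cdot\frac{\mathbb E[\{\varphi(X_{12})+\varphi(X_{23})+\varphi(X_{31})\}^2]}{\mathbb E[\varphi(X_{12})^2]}.$$
>
> **Output:** $h_{\rm SpareS}=\ell(X_{12})+s_{12}/\lambda$.

The number $1-\lambda$ measures how badly ERS fails to add up around a triangle. It involves no long-term outcome, so it can be estimated from short experiments. We treat it as known.

### 2.3 Points of comparison: ERS and Reconciled ERS

ERS outputs $f(X_{12})$. Projecting all pairwise ERS predictions orthogonally onto those that add up gives *Reconciled ERS*, $h_{\rm Rec}=\ell(X_{12})+s_{12}$. We compare methods through

$$\mathrm{Gain}(h)=\mathrm{MSE}(\ell)-\mathrm{MSE}(h).$$

At the *population level*, $f$ is $r(x)=\mathbb E[Y_{12}\mid X_{12}=x]$ and $\ell$ is the linear projection of $Y_{12}$ on $X_{12}$. The gain from matching is then

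$$\Gamma=\mathbb E[\{r(X_{12})-\ell(X_{12})\}^2].$$

## 3 Theory of SpareS and other methods

All proofs are in Appendix A.

### 3.1 Benefit of spare arms: analysis of SpareS and Reconciled ERS

**Theorem 3.1.** Suppose Assumption A holds. Let $\ell$ be any linear function and $f$ any odd function with $0<\mathbb E[\varphi(X_{12})^2]<\infty$.

- **Amplification.** We have $2/K\le\lambda\le1$ and
$$\mathrm{Gain}(h_{\rm SpareS})=\mathrm{Gain}(f)/\lambda .$$
- **Strictness.** If $K\ge3$ and $(X_{12},X_{23})$ has a positive density on $\mathbb R^{2d}$, then $\lambda<1$ unless $f$ is linear almost everywhere.
- **Reconciliation.** We have $\mathrm{Gain}(h_{\rm Rec})=\mathrm{Gain}(f)+(1-\lambda)\mathbb E[\varphi(X_{12})^2]$. At the population level, the gains of ERS, Reconciled ERS and SpareS are
$$\Gamma\ \le\ (2-\lambda)\Gamma\ \le\ \Gamma/\lambda ,$$
and both inequalities are strict when $\lambda<1$.

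The amplification identity is exact for every reservoir size, matching metric and number of matches. It also multiplies a negative gain, so SpareS should be used only where matching helps. When $\lambda<1$, SpareS beats reconciliation exactly if $\mathrm{Gain}(f)>\lambda\,\mathbb E[\varphi(X_{12})^2]$.

### 3.2 How much can two arms teach? The optimal predictor

SpareS need not extract everything in $\mathcal D$. The regression $\mathbb E[Y_{12}\mid\mathcal D]$ would, but the reservoir does not in general determine it. The next condition lets us describe exactly which part is determined.

**Assumption B (symmetric deviations).** $X_a=B+U_a$, where $B$ is a function of $\Theta$. The conditional law of $U_a$ given $\Theta$ does not depend on $\Theta$, is symmetric, and has a characteristic function $\phi$ without zeros.

This allows Gaussian, Laplace and Student deviations, and places no restriction on long-term outcomes. Define

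$$G(u)=\mathbb E\big[Y_1-\mathbb E(Y_1\mid\Theta)\,\big|\,U_1=u\big],\qquad g(u)=\frac{G(u)-G(-u)}2,$$

$$h_K^*(\mathcal D)=\mathbb E[g(U_1)-g(U_2)\mid\mathcal D].$$

**Theorem 3.2.** Let $\mathcal P(F)$ be the set of models that satisfy Assumptions A and B and have reservoir law $F$. Suppose it is nonempty.

- **Identification.** The law of $\mathcal D$ and the predictor $h_K^*$ are the same throughout $\mathcal P(F)$. They are determined by
$$\phi(\xi)=\big(\mathbb E\,e^{i\xi'X_{12}}\big)^{1/2},\qquad \mathbb E[g(U_1)e^{i\xi'U_1}]=\frac{\mathbb E[Y_{12}e^{i\xi'X_{12}}]}{2\phi(\xi)}. \tag{1}$$
- **Optimality among odd predictors.** In every model in $\mathcal P(F)$, every square-integrable $h$ with $h(-\mathcal D)=-h(\mathcal D)$ satisfies
$$\mathrm{MSE}(h)=\mathrm{MSE}(h_K^*)+\mathbb E[(h-h_K^*)^2]. \tag{2}$$
- **Minimax optimality.** Among all predictors, $h_K^*$ is the a.s. unique minimizer of the worst-case MSE over $\mathcal P(F)$.

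All predictors in Section 2 are odd, and $h_2^*=r$. Recovering a symmetric law from a difference, as in the first half of (1), is a standard device (Horowitz and Markatou, 1996). It also shows that, under Assumption B, the reservoir law determines $\lambda$.

### 3.3 Size of the benefit: Gaussian short-term ATEs

We now replace Assumption B by a condition on the observed two-arm data. Let $r_k$ be the degree-$k$ component in the Hermite expansion of $r(X_{12})$.

**Theorem 3.3.** Suppose Assumption A holds and $X_{12}$ is a nondegenerate Gaussian vector. Then Assumption B holds with Gaussian $U_a$. At the population level, with $\eta=1-2/K$:

- **Optimal gain.**
$$\mathrm{Gain}(h_K^*)=\sum_{k=3,5,\dots}\frac{(1+\eta)^k+(1-\eta)^k}{2}\,\mathbb E[r_k^2]\ \ge\ (1+3\eta^2)\,\Gamma. \tag{3}$$
- **Gain of SpareS.** If $\Gamma>0$, then $\mathrm{Gain}(h_{\rm SpareS})\ge\dfrac{4K}{K+6}\,\Gamma$.
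- **Ceiling on matching.** $\Gamma\le\frac14\mathrm{MSE}(\ell)$.

In every dimension, one model attains equality in all three bounds.

One spare arm thus raises the gain from matching by at least a third, and three spare arms more than double it.

The last bound concerns two-arm experiments only. It says that no function of the short-term ATE improves on the root MSE of linear regression by more than $1-\sqrt3/2\approx13.4\%$, whatever the long-term outcomes are. A larger gain could be amplified until the MSE became negative.

The step from Gaussian differences to Assumption B is not ours. It is the rigidity argument of Zheng and Zhou (2026), based on Hardy's uncertainty principle; see also Jaming et al. (2009, Proposition 4.1). We repeat it for completeness.

### 3.4 How many experiments are needed? The minimax rate

The weights in (3) grow exponentially in $k$, so estimation errors are amplified along with the signal. Fix a known nonsingular matrix $\Sigma$. Let $\mathcal G$ be the set of models that satisfy Assumption A with $X_{12}\sim N(0,\Sigma)$ and $|Y_{12}|\le1$. Define

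$$R_{n,K}=\inf_{\hat h}\ \sup_{\mathcal G}\ \mathbb E\big[\mathrm{MSE}(\hat h)-\mathrm{MSE}(h_K^*)\big],$$

where the infimum is over all predictors trained on the reservoir.

**Theorem 3.4.** For all $d\ge1$ and $K\ge2$ there are constants $c,C>0$, depending only on $d$ and $K$, such that for all $n\ge2$,

$$c\,n^{-\alpha_K}(\log n)^{-1/2}\le R_{n,K}\le C\,n^{-\alpha_K}(\log n)^{d},\qquad \alpha_K=\frac{\log\frac{\sqrt3K+2}{\sqrt3K-2}}{\log(2+\sqrt3)}.$$

The explicit series estimator (A.8) attains the upper bound.

| $K$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\alpha_K$ | 1 | 0.616 | 0.451 | 0.357 | 0.176 |

For $K=2$, the target of ERS itself is learned at a nearly parametric rate. For comparison, Hartog et al. obtain the bound $n^{-4/(d+4)}$ under different assumptions, namely smoothness and compact support. In Theorem 3.4 the number of arms sets the exponent, and $d$ enters only through the logarithms and constants.

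The reason is that, after standardization, a $K$-arm experiment reveals each deviation $U_a$ up to Gaussian uncertainty of variance $1/K$. The reservoir shows $g$ smoothed at variance $1/2$, while the target needs it smoothed at variance $1/K$.

Prediction across noise levels was studied by Carroll et al. (2009), and polynomial rates for deconvolving analytic functions are known (Butucea and Tsybakov, 2008). Here the exponent also depends on the Gaussian design: a calculation with pure sinusoids would suggest $2/K$, which is too optimistic for $K\ge3$. The proof uses the eigenfunctions of a Gaussian kernel under a Gaussian design (Zhu et al., 1998). One such basis diagonalizes both the information in the reservoir and a nearly tight majorant of the target loss.

### 3.5 Summary of Method Comparisons

At the population level, under Assumptions A and B,

$$\mathrm{MSE}(h_K^*)\le\mathrm{MSE}(h_{\rm SpareS})\le\mathrm{MSE}(h_{\rm Rec})\le\mathrm{MSE}(r)\le\mathrm{MSE}(\ell).$$

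The last three inequalities need only Assumption A. SpareS post-processes an existing fit. Reaching $h_K^*$ requires solving an inverse problem, whose cost in the Gaussian case is given by Theorem 3.4.

## 4 Application to a Worked Example

Hartog et al. find in their data that matching helps, while control means add nothing detectable to the short-term ATE. The following model has both properties exactly. Let $d=1$, let $B\sim N(0,v)$ and $U_a\sim N(0,1)$ be independent, and set

$$X_a=B+U_a,\qquad Y_a=X_a+U_a^3-3U_a-\frac{3}{4v^2}(B^2-v)U_a .$$

With $Z=X_{12}$ and $\bar U=(U_1+U_2)/2$,

$$Y_{12}=Z+\frac{Z^3-6Z}{4}+Z\Big\{3\big(\bar U^2-\tfrac12\big)-\frac3{4v^2}(B^2-v)\Big\}.$$

The pair $(X_1,X_2)$ is equivalent to $(Z,S)$, where $S=B+\bar U$, and $Z$ is independent of $(B,\bar U)$. Given $S$, the means of $\bar U^2-\frac12$ and $B^2-v$ are $\frac14$ and $v^2$ times the same function of $S$. The term in braces therefore has conditional mean zero.

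Hence ERS is the best predictor based on $(X_1,X_2)$, and no method in Hartog et al. improves on it. Its MSE, which is their irreducible error, equals $9+\delta$ with $\delta=9/(4v^2)$. The nonlinear part of $r$ is a cubic Hermite polynomial, so $\Gamma=3$ and $\lambda=(K+6)/(4K)$. The table lists $\mathrm{MSE}-\delta$.

| Method | Formula | $K=3$ | $K=6$ | $K=12$ | $K\to\infty$ |
|---|---|---|---|---|---|
| ERS-nm | $12$ | 12 | 12 | 12 | 12 |
| ERS | $9$ | 9 | 9 | 9 | 9 |
| Reconciled ERS | $27/4+9/(2K)$ | 8.25 | 7.5 | 7.125 | 6.75 |
| SpareS | $72/(K+6)$ | 8 | 6 | 4 | 0 |
| $h_K^*$ | $36(K-1)/K^2$ | 8 | 5 | 2.75 | 0 |

At $v=8$, the ATE and the control mean have absolute correlation $0.236$, close to the $0.244$ reported for DoorDash, and $\delta<0.04$.

## 5 Conclusion

With exchangeable arms, a gain from matching is evidence of a larger gain that spare arms can unlock, and a two-arm reservoir suffices to learn how. Under symmetric deviations we identified the best such predictor. In the Gaussian case we also found its exact gain and its minimax exponent.

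These results are theoretical and have not been tested on platform data. We treated the short-term quantities $\lambda$ and $\Sigma$ as known, and the logarithmic factors in Theorem 3.4 do not match. Controls that differ from the treatments by more than a shift remain to be studied.

## A Proofs

### A.1 Proof of Theorem 3.1

Write $\varphi_{ab}=\varphi(X_{ab})$, $\bar\varphi_a=K^{-1}\sum_b\varphi_{ab}$ and $s_{ab}=\bar\varphi_a-\bar\varphi_b$. Since $\varphi$ is odd, $\varphi_{ab}=-\varphi_{ba}$ and $\sum_a\bar\varphi_a=0$. Hence, for all numbers $z_1,\dots,z_K$,

$$\sum_{a,b}(z_a-z_b)\varphi_{ab}=2K\sum_a z_a\bar\varphi_a=\sum_{a,b}(z_a-z_b)s_{ab}.$$

So $(s_{ab})$ is the orthogonal projection of $(\varphi_{ab})$ onto arrays of differences. Take $z_a=Y_a-\ell(X_a)$ and then $z_a=\bar\varphi_a$. By exchangeability, all off-diagonal terms within each double sum have the same mean. With $\epsilon=Y_{12}-\ell(X_{12})$, we obtain

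$$\mathbb E[\epsilon s_{12}]=\mathbb E[\epsilon\varphi_{12}],\qquad \mathbb E[s_{12}^2]=\mathbb E[s_{12}\varphi_{12}]. \tag{A.1}$$

Let $\nu=\mathbb E[\varphi_{12}^2]$ and

$$\gamma=\mathbb E[\varphi_{12}\varphi_{13}]=\mathbb E\big[\mathbb E(\varphi_{12}\mid\Theta,X_1)^2\big]\ge0 .$$

Then $\mathbb E[(\varphi_{12}+\varphi_{23}+\varphi_{31})^2]=3\nu-6\gamma$, and expanding $s_{12}$ in the second identity of (A.1) gives

$$\mathbb E[s_{12}^2]=\frac{2\nu+2(K-2)\gamma}{K}=\lambda\nu. \tag{A.2}$$

This shows $\lambda\ge2/K$, while $\lambda\le1$ by definition. For every real $c$, (A.1) and (A.2) give

$$\mathrm{Gain}(\ell+cs_{12})=2c\,\mathbb E[\epsilon\varphi_{12}]-c^2\lambda\nu,\qquad \mathrm{Gain}(f)=2\,\mathbb E[\epsilon\varphi_{12}]-\nu .$$

The choices $c=1/\lambda$ and $c=1$ prove the two gain identities. At the population level $\mathrm{Gain}(f)=\nu=\Gamma$, and $1/\lambda-(2-\lambda)=(1-\lambda)^2/\lambda$.

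Finally, suppose $K\ge3$, $\lambda=1$ and the density is positive. Then $\varphi(x+y)=\varphi(x)+\varphi(y)$ for almost every $(x,y)$. Such a function agrees almost everywhere with an additive function (de Bruijn, 1966), and a measurable additive function is linear. ∎

### A.2 Proof of Theorem 3.2

Given $\Theta$, the difference of the i.i.d. variables $Y_1,Y_2$ is square-integrable, so each of them is. Thus $V_a=Y_a-\mathbb E(Y_a\mid\Theta)$ is well defined, and $2\mathbb E[V_1^2]=\mathbb E[Y_{12}^2]$. The mean of $V_1$ given $(\Theta,U_1,\dots,U_K)$ depends only on $(\Theta,U_1)$, and $\Theta$ is independent of $(U_1,\dots,U_K)$. Therefore

$$\mathbb E[Y_{12}\mid U_1,\dots,U_K]=G(U_1)-G(U_2). \tag{A.3}$$

**Proof of identification.** The function $\phi$ is real, continuous and zero-free, with $\phi(0)=1$. It is therefore positive, and $\mathbb E e^{i\xi'X_{12}}=\phi(\xi)^2$. By (A.3) and symmetry,

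$$\mathbb E[Y_{12}e^{i\xi'X_{12}}]=\phi(\xi)\,\mathbb E[G(U_1)(e^{i\xi'U_1}-e^{-i\xi'U_1})]=2\phi(\xi)\,\mathbb E[g(U_1)e^{i\xi'U_1}].$$

This is (1). By uniqueness of Fourier transforms, $F$ determines the law of $U_1$ and determines $g$ almost surely. It therefore determines the law of $\mathcal D$ and $h_K^*$.

**Proof of optimality.** The map $(U_a)\mapsto(-U_a)$ preserves the joint law and sends $\mathcal D$ to $-\mathcal D$. Since $g$ is odd and $G-g$ is even, (A.3) gives

$$\mathbb E[Y_{12}\mid\mathcal D]=h_K^*(\mathcal D)+h^{\rm even}(\mathcal D),$$

with $h_K^*$ odd and $h^{\rm even}$ even. Even and odd functions of $\mathcal D$ are orthogonal, which proves (2). Taking $h=0$ in (2) shows that $\mathrm{MSE}(h_K^*)=\mathbb E[Y_{12}^2]-\mathbb E[h_K^{*2}]$, which is constant on $\mathcal P(F)$. For $K=2$ the regression $r$ is odd by exchangeability, so $h_2^*=r$.

Now take any model in $\mathcal P(F)$, add an independent uniform sign $\sigma$ to its context, and replace every $(X_a,Y_a)$ by $(\sigma X_a,\sigma Y_a)$. Assumptions A and B still hold, and $F$ is unchanged because it is symmetric. In the new model $G=g$, so $h_K^*=\mathbb E[Y_{12}\mid\mathcal D]$. Every other predictor has strictly larger MSE in that model, which proves minimax optimality and uniqueness. ∎

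### A.3 Proof of Theorem 3.3

Exchangeability gives $\mathbb EX_{12}=0$. After a linear change of coordinates, $X_{12}\sim N(0,2I)$.

**Proof of Assumption B.** We use two classical results.

- *Hardy's theorem.* If $|q(x)|\le Ce^{-x^2/4}$ and $|\int q(x)e^{i\omega x}dx|\le Ce^{-\omega^2}$ on $\mathbb R$, then $q$ is a multiple of $e^{-x^2/4}$.
- *Cramér's theorem.* If the sum of two independent random vectors is Gaussian, then both are Gaussian.

Fix a unit vector $u$ and an event $A$ determined by $\Theta$. The measure $\mathbb P(u'X_{12}\in\cdot\,,A)$ has a density bounded by that of $N(0,2)$. Its Fourier transform is

$$\mathbb E\big[\mathbf 1_A\,|\mathbb E(e^{i\omega u'X_1}\mid\Theta)|^2\big]\in[0,e^{-\omega^2}].$$

By Hardy's theorem, this transform equals $\mathbb P(A)e^{-\omega^2}$. As $u$, $\omega$ and $A$ are arbitrary, $X_{12}$ is independent of $\Theta$. Cramér's theorem, applied conditionally, gives $X_a\mid\Theta\sim N(B,I)$ with $B=\mathbb E(X_1\mid\Theta)$.

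**Proof of the bounds.** Let $H_j$, $j\in\mathbb N^d$, be the orthonormal Hermite polynomials for $N(0,I)$, with degree $|j|$. We use the standard identity

$$\mathbb E\,H_j\big(py+\sqrt{1-p^2}\,Z\big)=p^{|j|}H_j(y),\qquad Z\sim N(0,I),\quad |p|\le1. \tag{A.4}$$

Define $S_t\psi(x)=\mathbb E\,\psi(x+\sqrt tZ)$, and let $\|\cdot\|_t$ be the norm of $L^2(N(0,(1-t)I))$. Set $t=1/K$, and let $\bar X$ and $\bar U$ be averages over the $K$ arms. Then $\bar U\sim N(0,tI)$ is independent of $\mathcal D$, and $U_a=X_a-\bar X+\bar U$. Hence

$$h_K^*=S_tg(X_1-\bar X)-S_tg(X_2-\bar X). \tag{A.5}$$

Expand $g=\sum_{k\text{ odd}}g_k$ by Hermite degree, and put $q_k=\mathbb E[g_k(U_1)^2]$. The vectors $Z_a=(X_a-\bar X)/\sqrt{1-t}$ are standard Gaussian, with cross-covariance $-\frac t{1-t}I$. By (A.4),

$$S_tg_k(X_a-\bar X)=(1-t)^{k/2}g_k(Z_a),\qquad \mathbb E[g_k(Z_1)g_k(Z_2)]=-\Big(\frac t{1-t}\Big)^kq_k .$$

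Terms of different degrees are orthogonal, so

$$\mathbb E[h_K^{*2}]=2\sum_{k\text{ odd}}\{(1-t)^k+t^k\}\,q_k\ \ge\ 2\|S_tg\|_t^2. \tag{A.6}$$

The same calculation with $K=2$ gives $\mathbb E[r_k^2]=2^{2-k}q_k$. Since $\ell=r_1$, we have $\mathrm{Gain}(h_K^*)=\mathbb E[h_K^{*2}]-\mathbb E[r_1^2]$, and substitution gives the series in (3). Its weights equal $\sum_i\binom k{2i}\eta^{2i}$. They are nondecreasing in $k$ and equal $1+3\eta^2$ at $k=3$. As $\Gamma=\sum_{k\ge3}\mathbb E[r_k^2]$, the inequality in (3) follows.

The vectors $X_{12}$ and $X_{13}$ have correlation $1/2$. By (A.4), $\gamma=\sum_{k\ge3}2^{-k}\mathbb E[r_k^2]\le\Gamma/8$, so (A.2) gives $\lambda\le(K+6)/(4K)$.

Finally, $(1+3\eta^2)\Gamma\le\mathrm{Gain}(h_K^*)\le\mathrm{MSE}(\ell)$ for every $K$. Letting $K\to\infty$ proves the ceiling.

For sharpness, take $Y_a=H_j(U_a)$ with $|j|=3$. Only $r_3$ is nonzero, $\mathrm{MSE}(\ell)=2$ and $\Gamma=1/2$, so all three bounds are equalities. ∎

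### A.4 Proof of Theorem 3.4

Since $\Sigma$ is known, we keep the coordinates and notation of A.3. Constants $c,C$ depend only on $d$ and $K$. Set $\kappa=\sqrt3/2$ and

$$e_j(u)=(\pi\kappa)^{-d/4}e^{-|u|^2/(2\kappa)}H_j\big(\sqrt{2/\kappa}\,u\big),\qquad \rho_t=\frac{\kappa-t}{\kappa+t}.$$

The $e_j$ are rescaled Hermite functions and form an orthonormal basis of $L^2(\mathbb R^d,du)$. With $\rho=\rho_{1/2}=2-\sqrt3$, the definition of $\alpha_K$ says that $\rho_{1/K}=\rho^{\alpha_K}$.

**Lemma A.1.** Let $t=1/K$.

1. There is $c_*>0$, depending only on $d$, such that the functions $\chi_j=(c_*\rho^{|j|})^{-1/2}S_{1/2}e_j$ are orthonormal in $L^2(N(0,I/2))$.
2. For square-summable $(\theta_j)$, $\ \|S_t\sum_j\theta_je_j\|_t^2\le C\sum_j\rho_t^{|j|}\theta_j^2$.
3. For $d=1$ and odd $k$, $\ \|S_te_k\|_t^2\ge c\,\rho_t^k\,k^{-1/2}$.

*Proof.* Put

$$v_t=\frac{\kappa^2-t^2}{2\kappa},\qquad w_t=\frac{\kappa^2-t^2}{2t}.$$

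Completing the square, the $N(x,tI)$ density times $e^{-|u|^2/(2\kappa)}$ equals $(\frac{\kappa}{\kappa+t})^{d/2}e^{-|x|^2/(2(\kappa+t))}$ times the density of $N(\frac{\kappa x}{\kappa+t},\frac{\kappa t}{\kappa+t}I)$. Under the latter law, $\sqrt{2/\kappa}\,u$ has mean $\sqrt{\rho_t/v_t}\,x$ and covariance $(1-\rho_t)I$. By (A.4),

$$S_te_j(x)=a_t\,\rho_t^{|j|/2}\,e^{-|x|^2/(2(\kappa+t))}H_j(x/\sqrt{v_t}), \tag{A.7}$$

where $a_t>0$ does not depend on $j$.

Because $\frac2{\kappa+t}+\frac1{w_t}=\frac1{v_t}$, the functions (A.7) are orthogonal in $L^2(N(0,w_tI))$, with squared norms proportional to $\rho_t^{|j|}$. The choice $\kappa^2=3/4$ gives

$$w_t-(1-t)=\frac{(1/2-t)(3/2-t)}{2t}\ge0,$$

with equality at $t=1/2$. The equality case proves part 1.

The inequality shows that the $N(0,(1-t)I)$ density is at most a constant times the $N(0,w_tI)$ density. This proves part 2 for finite sums. It extends to all sums because, by Jensen's inequality, $\|S_t\psi\|_t^2\le\mathbb E[\psi(U_1)^2]\le\int\psi^2$.

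For part 3, we use the classical asymptotics for odd $k\to\infty$ (Szegő, 1975, §8.22):

$$e^{-y^2/4}H_k(y)=\pm\, b_k\big\{\sin(\sqrt{k+1/2}\;y)+o(1)\big\},\qquad b_k\asymp k^{-1/4},$$

uniformly on $[-1,1]$. Thus $\int_{-1}^1H_k^2\ge ck^{-1/2}$ for all odd $k$. Restricting (A.7) to $|x|\le\sqrt{v_t}$ gives the claim. ∎

**Proof of the upper bound.** Let $t=1/K$ and $W=X_{12}/2\sim N(0,I/2)$. By (A.5) with $K=2$, $\mathbb E[Y_{12}\mid W]=2S_{1/2}g(W)$. Set

$$m=\lceil\log n/\log(1/\rho)\rceil,\qquad J=\{j:|j|\le m,\ |j|\text{ odd}\},$$

and define

$$\begin{aligned}\hat\beta_j&=\frac1{2n}\sum_{i=1}^nY_{12}^{(i)}\chi_j(W^{(i)}),\qquad \hat g=\sum_{j\in J}\frac{\hat\beta_j\,e_j}{(c_*\rho^{|j|})^{1/2}},\\ \hat h&=S_t\hat g(X_1-\bar X)-S_t\hat g(X_2-\bar X).\end{aligned} \tag{A.8}$$

This predictor is odd. By (2) and (A.5), its excess MSE is at most $4\|S_t(\hat g-g)\|_t^2$.

Since $V_1=\mathbb E[Y_{12}\mid\Theta,Y_1]$, we have $|V_1|\le1$ and hence $|g|\le1$. Choose $R\le C\sqrt{\log n}$ with $\mathbb P(|U_1|>R)\le1/n$, and let $\tilde g=g\,\mathbf 1\{|u|\le R\}$. By Jensen's inequality,

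$$\|S_t(g-\tilde g)\|_t^2\le1/n,\qquad \|S_{1/2}(g-\tilde g)\|_{1/2}^2\le1/n. \tag{A.9}$$

Write $\tilde g=\sum_j\theta_je_j$. Only odd degrees occur, and $\sum_j\theta_j^2=\int\tilde g^2\le C(\log n)^{d/2}$.

By Lemma A.1(1), the coefficient of $S_{1/2}\tilde g$ on $\chi_j$ is $\beta_j=(c_*\rho^{|j|})^{1/2}\theta_j$. The mean of $\hat\beta_j$ is the corresponding coefficient of $S_{1/2}g$. Its variance is at most $1/n$, because $|Y_{12}|\le1$. Bessel's inequality and (A.9) give

$$\sum_{j\in J}\mathbb E[(\hat\beta_j-\beta_j)^2]\le\frac{|J|+1}n\le\frac{C(\log n)^d}{n}.$$

Since $\rho\le\rho_t<1$, Lemma A.1(2) and (A.9) yield

$$\mathbb E\|S_t(\hat g-g)\|_t^2\le C\Big\{\Big(\frac{\rho_t}{\rho}\Big)^m\frac{(\log n)^d}{n}+\rho_t^m(\log n)^{d/2}+\frac1n\Big\}.$$

We have $\rho/n\le\rho^m\le1/n$ and $\rho_t=\rho^{\alpha_K}$ with $\alpha_K\le1$. The right side is therefore at most $Cn^{-\alpha_K}(\log n)^d$.

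**Proof of the lower bound.** We use Le Cam's two-point method. For odd $k$, let $g(u)=e_k(u^{(1)})/4$, where $e_k$ is the one-dimensional basis function and $u^{(1)}$ is the first coordinate of $u$. The inequality $e^{-y^2/4}|H_k(y)|\le1$ (Indritz, 1961) gives $|g|\le1/4$.

Define two models $\mathbb P_\pm$ with constant context, $X_a=U_a\sim N(0,I)$, $Y_a\in\{-\frac12,\frac12\}$ and

$$\mathbb P_\pm(Y_a=\tfrac12\mid U_a)=\tfrac12\pm g(U_a).$$

Both belong to $\mathcal G$. Under $\mathbb P_\pm$ the function $G=\pm g$ is odd. Hence $h_K^*=\mathbb E_\pm[Y_{12}\mid\mathcal D]=\pm h$, with $h$ given by (A.5). The excess MSE of any predictor $\hat h$ is therefore $\|\hat h\mp h\|^2$, where the norm is that of $L^2$ under the common law of $\mathcal D$.

The law of $X_{12}$ is the same in both models, and

$$\mathbb P_\pm(Y_{12}=1\mid U_1,U_2)=\tfrac14-g(U_1)g(U_2)\pm\tfrac12\{g(U_1)-g(U_2)\}\ \ge\ \tfrac1{16}.$$

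The same formula holds for $Y_{12}=-1$ with the last sign reversed. The product term is common to both models. So, given $X_{12}$, the probabilities of $Y_{12}=1,0,-1$ differ between the models by $r,0,-r$, where $r=2S_{1/2}g(W)$. By Lemma A.1(1) with $d=1$, the two reservoir laws satisfy

$$\chi^2(F_+\,\|\,F_-)\le32\,\mathbb E[r^2]=C_0\rho^k$$

for an absolute constant $C_0$.

Let $k$ be the smallest positive odd integer with $C_0\rho^k\le1/(2n)$. Then $\rho^k\ge c/n$ and $k\le C\log n$. The total variation distance between $F_+^{\otimes n}$ and $F_-^{\otimes n}$ is at most $\frac12(e^{1/2}-1)^{1/2}\le\frac12$.

Since $\|\hat h-h\|^2+\|\hat h+h\|^2\ge2\|h\|^2$, the average of the two expected excess risks is at least $\frac12\|h\|^2$. By (A.6) and Lemma A.1(3),

$$R_{n,K}\ge\|S_tg\|_t^2\ge c\,\rho^{\alpha_Kk}k^{-1/2}\ge c\,n^{-\alpha_K}(\log n)^{-1/2}.\qquad∎$$
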